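# Induced Subgraphs and Number of Pairwise Stable Networks with Localized Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network formation game with localized payoffs of Vallam, Subramanian, Narayanam, Narahari and Narasimha, a link yields a benefit $\delta$, costs $c$, and allows an individual to earn bridging benefits from unlinked neighbours. The networks proved stable so far belong to a few highly symmetric families. We ask which patterns of links pairwise stability actually forbids, and show that it forbids none precisely when $|\delta-c|<\delta^2$. For fixed parameters in this region, every graph on $m$ nodes is an induced subgraph of a pairwise stable network on $O(m^2)$ nodes. The exponent is optimal, since some graphs need $m^2e^{-O(\sqrt{\log m})}$ nodes. In the same region there are $2^{\Theta(n^2)}$ pairwise stable networks on $n$ nodes, and we find the order at which the constant in the exponent vanishes as $\delta-c$ increases to $\delta^2$. Outside the region, every pairwise stable network is complete or triangle-free.

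## I. Introduction

An individual who connects two otherwise unconnected contacts can profit from that position. When everyone seeks such positions, the resulting network is the outcome of a game. One hopes that an equilibrium notion such as pairwise stability [3] will tell us what this network looks like.

Vallam et al. [1], [2] introduced a simple game of this kind, called *network formation with localized payoffs* (NFLP). The payoff of a node depends only on its degree and its clustering coefficient, and clustering is penalized. Their analysis and simulations single out complete, empty and complete multipartite networks. They point out that their list of stable topologies is incomplete.

In this paper we ask what stability rules out. Suppose that we observe all links and non-links among $m$ members of a population of size $n$. Can this observation contradict pairwise stability, and how large must $m$ be before it can? One might expect small forbidden patterns, since all players have the same payoff function and that function penalizes triangles.

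The answer depends on whether $|\delta-c|<\delta^2$. Outside this region, a pattern on four nodes is forbidden. Inside it, the smallest forbidden pattern has $n^{1/2+o(1)}$ nodes.

### A. Relevant Work

Vallam et al. [1] give sufficient conditions for the stability of the null, complete, cycle, complete bipartite and complete equi-$k$-partite networks; [2] is the journal version. Together these families contain $2^{O(n\log n)}$ labelled networks. Buskens and van de Rijt [4] and Kleinberg et al. [5] study equilibria of other games with bridging incentives. We are not aware of earlier work on the question above for any of these games.

Lichter, Griffin and Friesz [6] show that costs can be designed to support a prescribed degree sequence. Herings, Predtetchinski and Seel [7] find the order of the expected number of pairwise stable networks when all payoffs are independent random variables. In our setting, the payoff function is deterministic, common to all players, and fixed before the pattern is chosen.

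Our proofs use three ideas from elsewhere.

- Fon-Der-Flaass [8] proved that every graph on $m$ nodes is an induced subgraph of a strongly regular graph on fewer than $4m^2$ nodes, which is optimal up to a constant factor. This is the closest result to ours. The starting graph in Theorem 1 is a variant of the Wallis–Fon-Der-Flaass construction [9]. Neither of our bounds follows from the strongly regular case: strongly regular graphs need not be stable, and stable networks need not be regular.
- The starting graphs in Theorem 3 adapt a folklore construction of many maximal triangle-free graphs, described by Balogh and Petříčková [10].
- The moment estimate in Lemma 2 uses isotropic subspaces in the manner of the moment calculations for stabilizer states by Gross, Nezami and Walter [11].

### B. Our Contributions

The results of Sections III–V assume $|\delta-c|<\delta^2$.

- *Section III: Completing a Graph to a Stable Network.* We give two constructions that add nodes to a suitable graph so that the whole network becomes stable. Together they cover the entire region.
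- *Section IV: Induced Subgraphs.* Every graph on $m$ nodes occurs in a stable network on $O(m^2)$ nodes (Theorem 1). Some graphs require $m^{2-o(1)}$ nodes (Theorem 2).
- *Section V: Number of Stable Networks.* There are $2^{\Theta(n^2)}$ stable networks. For $\delta\ge c$, we determine the exponent up to an absolute constant factor (Theorem 3).
- *Section VI: The Remaining Parameter Regions.* We show that the condition $|\delta-c|<\delta^2$ is necessary for every graph to occur.

## II. The Model and a Threshold Rule

A network $G$ is a simple graph on the players $1,\dots,n$. Let $N(i)$ be the set of neighbours of $i$, let $d_i=|N(i)|$, and let $\sigma_i$ be the number of triangles containing $i$. Write $t_{ij}=|N(i)\cap N(j)|$. For $\delta,c\in(0,1)$, the payoff in NFLP is

$$u_i(G)=d_i(\delta-c)+d_i\Bigl(1-\sigma_i\Big/\tbinom{d_i}{2}\Bigr)\delta^2 .$$

As in [1, Example 1], the second term is zero if $d_i\le1$.

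A network is *pairwise stable*, or simply *stable*, if two conditions hold. No node gains by deleting one of its links. Whenever one node of an unlinked pair would gain from the link, the other would lose.

We say that a graph *occurs* in $G$ if it is isomorphic to an induced subgraph of $G$. We write $S(n)$ for the number of stable networks on $\{1,\dots,n\}$.

Put

$$\rho=\frac{\delta-c+\delta^2}{2\delta^2}.$$

The region $|\delta-c|<\delta^2$ is $0<\rho<1$, and $\delta=c$ corresponds to $\rho=\frac12$. The *threshold* of a node with $d_i\geq2$ is

$$\tau_i=\rho d_i+\frac{\sigma_i}{d_i-1}.$$

**Lemma 1.**

(i) *If $i,j$ are unlinked and $d_i\ge2$, then $u_i(G+ij)-u_i(G)=\frac{2\delta^2}{d_i}(\tau_i-t_{ij})$.*

(ii) *If $i,j$ are linked and $d_i\ge3$, then $u_i(G)-u_i(G-ij)=\frac{2\delta^2}{d_i-2}(\tau_i-2\rho-t_{ij})$.*

(iii) *If $d_i\ge3$ and $i$ gains from no deletion, then $\tau_i\le2\rho d_i$.*

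*Proof.* For $d_i\ge2$ we have $u_i=2\delta^2\bigl(\rho d_i-\sigma_i/(d_i-1)\bigr)$. Adding or deleting $ij$ changes $(d_i,\sigma_i)$ by $\pm(1,t_{ij})$, which gives (i) and (ii). Under the hypothesis of (iii),

$$2(d_i-1)(\tau_i-\rho d_i)=2\sigma_i=\sum_{j\in N(i)}t_{ij}\le d_i(\tau_i-2\rho).$$

This rearranges to $(d_i-2)\tau_i\le2\rho d_i(d_i-2)$. ∎

We say that $i$ *keeps* its link to $j$ if $t_{ij}<\tau_i-2\rho$. We say that $i$ *refuses* a non-neighbour $j$ if $t_{ij}>\tau_i$. By Lemma 1, a network of minimum degree at least 3 is stable if both ends keep every link and at least one end refuses every non-link.

## III. Completing a Graph to a Pairwise Stable Network

We start from a graph in which linked pairs have fewer common neighbours than unlinked pairs. We then add nodes so as to move the thresholds into the gap between these two counts.

To widen the gap we use the *$g$-fold blow-up*. This replaces each node by $g$ mutually unlinked copies and each link by a complete bipartite graph. It multiplies degrees and numbers of common neighbours by $g$, and the number of triangles at a node by $g^2$. Two copies of the same node share all their neighbours.

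**Proposition 1.** *Let $\frac14<\rho<1$. Let $F$ be an $f$-regular graph on $\nu$ nodes, all lying in the same number of triangles. Suppose that, for an integer $\alpha\ge0$ with $\alpha+1\le(\rho-\frac14)f$, two nodes of $F$ are linked if and only if they have at most $\alpha$ common neighbours. Then $F$ occurs in a stable network on $n$ nodes for every $n\ge2\nu+14f/(1-\rho)$.*

*Proof.* Replace $F$ by its 2-fold blow-up, and double $\nu$, $f$ and $\alpha$. Unlinked nodes now have at least $\alpha+2$ common neighbours. Also $\alpha+2\le(\rho-\frac14)f$, so $f\geq3$, and $n\ge\nu+7f/(1-\rho)$. Let $\sigma$ be the number of triangles at a node of $F$.

Add independent sets $A$ and $B$, of sizes $a$ and $n-\nu-a$. Link every node of $A$ to every node of $F\cup B$.

*Step 1 (choice of $a$).* Each $x\in F$ has threshold $\tau_x=a+\phi(a)$, where

$$\phi(a)=\rho f-(1-\rho)a+\frac{af+\sigma}{a+f-1}.$$

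Since $\sigma\le f(f-1)$, the fraction is at most $f$ and is nondecreasing in $a$. Hence

$$\phi(a)\le2f-(1-\rho)a,\qquad \phi(a+1)\ge\phi(a)-(1-\rho).$$

Moreover, $\phi(f)\ge(2\rho-\frac12)f>\alpha+2\rho$. Take the largest integer $a\ge f$ with $\phi(a)>\alpha+2\rho$. Then $a\le2f/(1-\rho)$ and

$$a+\alpha+2\rho<\tau_x<a+\alpha+2.$$

In particular, $|B|\ge5f/(1-\rho)$.

A node of $B$ has threshold $\rho a$. A node $z\in A$ has degree $D=\nu+|B|$ and lies in $\nu f/2$ triangles, so $\rho D\le\tau_z\le\rho D+f/2$.

*Step 2 (edge deletion).* The ends of a link inside $F$ have at most $a+\alpha$ common neighbours. The ends of a link between $F$ and $A$ have $f\le a$. So the nodes of $F$ keep their links.

Links at $B$ lie in no triangle and $\rho a>2\rho$, so the nodes of $B$ keep theirs. Links at $A$ lie in at most $f<\rho(D-2)$ triangles, so the nodes of $A$ keep theirs.

*Step 3 (edge addition).* Unlinked nodes of $F$ have at least $a+\alpha+2$ common neighbours and refuse each other. A node of $B$ shares $a>\rho a$ neighbours with each of its non-neighbours. Two nodes of $A$ share $D>\rho D+f/2$ neighbours. Thus every non-link is refused. ∎

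For smaller $\rho$, a node tolerates fewer triangles on each link. We therefore split the added set $A$ into several parts.

**Proposition 2.** *Let $0<\rho\le\frac14$, and let $K\ge2$ and $\alpha,\alpha'\geq0$ be integers. Let $F$ be a graph on $\nu$ nodes, partitioned into a nonempty set $X$ and a nonempty independent set $Y$. Let $Y_1,\dots,Y_K$ partition $Y$. Assume the following.*

(a) *All nodes of $X$ have the same degree $f$, the same number of neighbours in $X$, and the same number of triangles. All nodes of $Y$ have the same degree $f'$ and the same number of triangles.*

(b) *Two nodes of $X$ are linked if and only if they have at most $\alpha$ common neighbours. A node of $X$ and a node of $Y$ are linked if and only if they have at most $\alpha'$.*

(c) *Each node of $X$ has at most $\alpha$ neighbours in each set $X\cup Y_k$.*

(d) *$\alpha+1\le\rho f/2$, $\ \alpha'+1\le\rho f'$, and $f'\le\rho f/(10K)$.*

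*Then $F$ occurs in a stable network on $n$ nodes for every $n\ge12K^2\nu/\rho^2$.*

*Proof.* Replace $F$ by its $2K$-fold blow-up, and multiply $\nu,f,f',\alpha,\alpha'$ by $2K$. Conditions (a)–(d) persist. Unlinked nodes of $X$ now have at least $\alpha+2K$ common neighbours. Also $\alpha+2K\le\rho f/2$ and $n\ge6K\nu/\rho^2$.

Add independent sets $A_1,\dots,A_K$ of size $a$ each, an independent set $Z$ of size $b$, and independent sets $B_1,\dots,B_K$. Write $A=\bigcup A_k$ and $B=\bigcup B_k$. The new links are all the pairs between

- $A_k$ and $A_{k'}$, for $k\ne k'$;
- $A_k$ and $X\cup Y_k\cup B_k$;
- $Z$ and $Y\cup B$.

*Step 1 (choice of $a$).* By (a), all $x\in X$ have degree $d=f+Ka$ and a common threshold $\tau_x=Ka+\phi(a)$, which does not depend on $Z$ or $B$. Since $\sigma_x\le\binom d2$,

$$\rho f-Ka\le\phi(a)\le\tfrac34(f+Ka)-Ka.$$

When $a$ increases by one, $\sigma_x$ does not decrease. So $\sigma_x/(d-1)$ falls by at most

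$$\frac{K\sigma_x}{(d-1)(d+K-1)}\le \frac K2,$$

and $\phi(a+1)\ge\phi(a)-3K/2$. We have $\phi(0)>\alpha+2\rho$ and $\phi(a)\to-\infty$. Take the largest integer $a$ with $\phi(a)>\alpha+2\rho$. Then

$$Ka+\alpha+2\rho<\tau_x<Ka+\alpha+2K.\tag{1}$$

Furthermore, $Ka\ge\rho f-\phi(a)>\rho f/2$, so $a>5f'$ by (d).

*Step 2 (choice of $b$).* Let $\sigma'$ be the number of triangles of $F$ at a node $y\in Y$. Then

$$\tau_y=\rho(f'+a+b)+\frac{\sigma'+af'}{f'+a+b-1}.$$

The fraction is at most $f'$, so at $b=2a$ we have $\tau_y\le\frac34a+\frac54f'<a$. As $b$ grows, $\tau_y$ tends to infinity and rises by at most $\rho$ at each step. Take the least $b\ge2a$ with $\tau_y>a+\alpha'+2\rho$. Since $3\rho<1$,

$$a+\alpha'+2\rho<\tau_y<a+\alpha'+1\le a+\rho f'<2a.\tag{2}$$

In particular, $b<2a/\rho$.

*Step 3 (the nodes of $X$).* A link from $x\in X$ to $X$, $Y$ or $A$ lies in at most $Ka+\alpha$, $a+\alpha'$ or $(K-1)a+\alpha$ triangles, respectively. The last bound uses (c). Since $\alpha'<a$, all three numbers are at most $Ka+\alpha$. By (1), $x$ keeps all its links and refuses its non-neighbours in $X$.

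Lemma 1(iii) now gives $Ka+\phi(a)\le(f+Ka)/2$. Hence $Ka\le f$ and

$$\tau_x\le f-\phi(a)<f-\alpha.$$

By (c), $x$ has at least $f-\alpha$ neighbours in $Y$. It therefore refuses every node of $Z$.

*Step 4 (the nodes of $Y$ and $B$).* A link from $y\in Y_k$ to $X$, $A_k$ or $Z$ lies in at most $a+\alpha'$, $f'$ or $0$ triangles, respectively. By (2), $y$ keeps it.

The node $y$ shares at least $a+\alpha'+1$ neighbours with a non-neighbour in $X$. It shares $a+f'$ with a node of $A\setminus A_k$, and at least $b\ge2a$ with another node of $Y$. By (2), it refuses all of these.

A node $w\in B_k$ lies in no triangle, so it keeps its links. Its threshold satisfies

$$\tau_w=\rho(a+b)\le\tau_y-\rho f'<a.$$

Each of its non-neighbours is linked to all of $A_k$ or to all of $Z$, so $w$ refuses every non-neighbour.

*Step 5 (the nodes of $A$ and $Z$).* The number of nodes outside $B$ is

$$T=\nu+Ka+b\le\nu+f+f/\rho\le2\nu/\rho.$$

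Thus $n\ge3KT/\rho$, and we can distribute the remaining $n-T$ nodes so that $|B_k|\ge2T/\rho$ for all $k$.

Let $h\in A\cup Z$ have $\beta$ neighbours in $B$. No triangle meets $B$, so $\sigma_h\le\binom T2$ and

$$2T\le\rho\beta\le\tau_h\le\rho\beta+T<\beta.$$

Each link at $h$ lies in at most $T$ triangles, so $h$ keeps it. A node of $A_k$ shares all its neighbours in $B$ with every other node of $A_k\cup Z$, and so refuses them. In the same way, the nodes of $Z$ refuse one another.

Steps 3–5 cover every link and every non-link, so the network is stable. ∎

## IV. Induced Subgraphs of Pairwise Stable Networks

### A. Quadratically Many Nodes Suffice

**Theorem 1.** *Let $|\delta-c|<\delta^2$. There is a constant $C=C(\rho)$ such that every graph $H$ on $m\geq1$ nodes occurs in a stable network on $n$ nodes, for every $n\ge Cm^2$.*

*Proof. Step 1 (a graph containing $H$).* Let $q$ be a prime and let $s=q^\kappa\ge m$, with $\kappa\ge1$. We choose them below. Label the nodes of $H$ by $1,\dots,m$, and put $I=\{1,\dots,s+1\}$. For distinct $i,j\in I$, set $g_{ij}=0$ if $ij$ is a link of $H$, and $g_{ij}=1$ otherwise.

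For each $i\in I$, fix a bijection $\pi_i:I\setminus\{i\}\to\mathbb F_q^\kappa$ and put $V_i=\{i\}\times\mathbb F_q^\kappa\times\mathbb F_q$. For $x=(i,w,\xi)$ and $j\ne i$, write

$$x[j]=\xi+w\cdot\pi_i(j).$$

Define a graph $F$ on $\bigcup V_i$ by two rules.

- Two nodes of the same $V_i$ are linked if they have the same $w$. Thus $V_i$ is a disjoint union of cliques of size $q$.
- For $i\ne j$, the nodes $x\in V_i$ and $y\in V_j$ are linked if $x[j]+y[i]=g_{ij}$.

The nodes $(i,0,0)$ with $i\le m$ induce $H$. Every node outside $V_j$ has exactly one neighbour in each of the $s$ cliques of $V_j$. So $F$ has $qs(s+1)$ nodes and is regular of degree $f=s^2+q-1$.

*Step 2 (common neighbours).* Put $\alpha=(s-1)s/q$, and note that $\alpha+1\le f/q$.

Let $x\in V_i$ and $y\in V_j$, with $i\ne j$. For $k\notin\{i,j\}$, the map $z\mapsto(z[i],z[j])$ from $V_k$ to $\mathbb F_q^2$ is linear and onto, because $\pi_k(i)\ne\pi_k(j)$. So $x$ and $y$ have exactly $s/q$ common neighbours in $V_k$. In each of $V_i$ and $V_j$, they have none if they are linked and one otherwise. Their total is $\alpha$ if they are linked and $\alpha+2$ otherwise.

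Two linked nodes of $V_i$ have $q-2\le\alpha$ common neighbours. Two unlinked nodes $x,x'\in V_i$ satisfy $x[j]=x'[j]$ for exactly $s/q$ indices $j$, so they have $s^2/q>\alpha$ common neighbours.

Thus two nodes are linked exactly when they have at most $\alpha$ common neighbours. Summing these counts over the links at a node shows that all nodes lie in the same number of triangles.

*Step 3 (the case $\rho>\frac14$).* Fix a prime $q\ge1/(\rho-\frac14)$ and take the least admissible $s$. Then $s\le qm$, and Proposition 1 gives the result.

*Step 4 (the case $\rho\le\frac14$).* Fix a prime $q\ge2/\rho$, put $K=4q$, and take the least power $s$ of $q$ with $s\ge10Km/\rho$. Let $X=V_1\cup\dots\cup V_m$. Divide the remaining sets $V_i$ as evenly as possible among $Y_1,\dots,Y_K$, and delete all links inside $Y=\bigcup Y_k$.

The common neighbours of two nodes of $X$ are unchanged. A node of $Y$ now has degree $f'=ms$. By Step 2, it shares $\alpha'=(m-1)s/q$ neighbours with a linked node of $X$, and $\alpha'+1$ with an unlinked one. This gives (b) of Proposition 2, and summing over links gives (a).

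A node of $X$ has at most

$$ms+s(s/K+1)\le\frac{3s^2}{4q}\le\alpha$$

neighbours in $X\cup Y_k$, which is (c). Condition (d) follows from $\alpha+1\le f/q$, from $\alpha'+1\le f'/q$, and from the choices of $q$ and $s$. Since $s=O(m)$, Proposition 2 completes the proof. ∎

### B. Nearly Quadratically Many Nodes Are Necessary

**Theorem 2.** *For every sufficiently large $m$ there is a graph $H$ on $m$ nodes with the following property. Whenever $|\delta-c|<\delta^2$, every stable network in which $H$ occurs has at least $m^2e^{-40\sqrt{\ln m}}$ nodes.*

The difficulty is that the surrounding network may give the nodes of $H$ very different thresholds. We define $H$ by the signs of inner products of vectors. The vectors are chosen so that, however the thresholds order them, we can subtract block averages and still preserve the signs among almost all nodes. This nearly cancels the effect of the thresholds.

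**Lemma 2.** *For large $m$, put $k=\lceil\sqrt{\log_5m}\,\rceil$, $r=5^{10k}$ and $\theta=5^{2k}$. There are vectors $v_1,\dots,v_m$ in a real inner product space $E$ such that*

(i) *$\|v_i\|^2=r$ and $|\langle v_i,v_j\rangle|\ge\sqrt r$ for all $i,j$;*

(ii) *for every $\mu\in E$, fewer than $r$ indices $i$ satisfy $|\langle v_i,\mu\rangle|>2\theta\|\mu\|$.*

*Proof.* Let $\ell=10k$, and let $\omega$ be a primitive fifth root of unity. Let $E$ consist of the complex vectors $(\mu_x)_{x\in\mathbb F_5^\ell}$ with $\mu_{2x}=\overline{\mu_x}$ for all $x$. The substitution $x\mapsto2x$ shows that the Hermitian product is real on $E$. Also $E\cap\sqrt{-1}\,E=\{0\}$, so $\dim_{\mathbb R}E\le r$.

For a symmetric $\ell\times\ell$ matrix $Q$ over $\mathbb F_5$, put $v_Q=(\omega^{x^TQx})_x\in E$. Diagonalizing the quadratic form $Q-Q'$ expresses $\langle v_Q,v_{Q'}\rangle$ as a product of $\ell$ sums $\sum_{y\in\mathbb F_5}\omega^{ay^2}$. Each sum equals $5$ or $\pm\sqrt5$. So any choice of these vectors satisfies (i).

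*Claim.* If $Q$ is uniformly random and $\mu\in E$ is a unit vector, then $\mathbb E\langle v_Q,\mu\rangle^{2k}\le5^{2k^2}$.

*Proof of the Claim.* Expanding the power and averaging over $Q$ gives

$$\mathbb E\langle v_Q,\mu\rangle^{2k}\le\sum_{W:\,WW^T=0}\ \prod_{a=1}^{2k}|\mu_{x_a}|,$$

where $W$ is the $\ell\times2k$ matrix with columns $x_1,\dots,x_{2k}$.

The rows of such a $W$ span a totally isotropic subspace of $\mathbb F_5^{2k}$, that is, a subspace on which the dot product vanishes. The vectors $e_{2a-1}+2e_{2a}$ span one of dimension $k$, which is the largest possible. By Witt's theorem, all maximal totally isotropic subspaces have the same dimension. Hence the rows of $W$ lie in a $k$-dimensional subspace $\Lambda=\Lambda^\perp$. There are at most $5^{2k^2}$ such subspaces.

Fix $\Lambda$, and choose a set $J$ of $k$ coordinates onto which it projects bijectively. A vector of $\Lambda$ supported on $J$ is orthogonal to all of $\Lambda$, and so is zero. Thus $\Lambda$ also projects bijectively onto the complement of $J$.

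As $W$ ranges over the matrices with rows in $\Lambda$, each of $(x_a)_{a\in J}$ and $(x_a)_{a\notin J}$ therefore ranges once over $(\mathbb F_5^\ell)^k$. By the Cauchy–Schwarz inequality, these matrices contribute at most $\|\mu\|^{2k}=1$. This proves the claim.

By Markov's inequality, $\Pr(|\langle v_Q,\mu\rangle|\ge\theta)\le5^{-2k^2}$. Choose $v_1,\dots,v_m$ as independent copies of $v_Q$. The unit sphere of $E$ has an $r^{-1/2}$-net of at most $(3\sqrt r)^r$ points. The probability that some net point $\mu$ has $|\langle v_i,\mu\rangle|\ge\theta$ for at least $r$ indices is at most

$$\bigl(3\sqrt r\,m\,5^{-2k^2}\bigr)^r\le\bigl(3\cdot5^{5k-k^2}\bigr)^r<1.$$

Fix a choice for which this does not happen. Replacing a unit vector by its nearest net point changes each inner product by at most $1\le\theta$, which gives (ii). ∎

*Proof of Theorem 2.* Take the vectors of Lemma 2, and note that $r=m^{o(1)}$. On $M=\{1,\dots,m\}$, link distinct $i,j$ when $\langle v_i,v_j\rangle>0$. Form $H$ by adding three nodes linked to all of $M$. We show that a stable network $G$ containing $H$ as an induced subgraph has

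$$n\ge\frac{m^2}{3600\,r^3}\tag{3}$$

nodes. Since $r^3\le5^{30}e^{39\sqrt{\ln m}}$, this implies the theorem for graphs on $m+3$ nodes.

Every $i\in M$ has $d_i\ge3$ and $0\le\tau_i\le2n$. By Lemma 1, distinct $i,j\in M$ satisfy

$$t_{ij}\le\min(\tau_i,\tau_j)\ \text{ if linked},\qquad t_{ij}\ge\min(\tau_i,\tau_j)\ \text{ if unlinked}.\tag{4}$$

*Step 1 (subtracting block averages).* Order $M$ by decreasing threshold, and cut it into consecutive blocks of sizes between $\sqrt m$ and $3\sqrt m$. Let $\mu_P$ be the average of the $v_i$ over a block $P$. By Lemma 2,

$$\|\mu_P\|^2=\frac1{|P|}\sum_{i\in P}\langle v_i,\mu_P\rangle\le\Bigl(2\theta+\frac{r^{3/2}}{\sqrt m}\Bigr)\|\mu_P\|.$$

So $\|\mu_P\|\le3\theta$ for large $m$.

Call $i$ *bad* if $|\langle v_i,\mu_P\rangle|>6\theta^2$ for some block $P$, and *good* otherwise. By Lemma 2(ii), at most $r\sqrt m$ indices are bad. Put $z_i=v_i-\mu_P$ for a good index $i\in P$, and $z_i=0$ for a bad index. For good $i,j$,

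$$|\langle z_i,z_j\rangle-\langle v_i,v_j\rangle|\le21\theta^2\le\tfrac12\sqrt r.$$

Thus $\langle z_i,z_j\rangle$ is at least $\frac12\sqrt r$ for linked good pairs, and at most $-\frac12\sqrt r$ for unlinked good pairs.

The vectors $v_i-\mu_P$ have norm at most $2\sqrt r$ and sum to zero over each block. An initial segment of the order contains at most one incomplete block and at most $r\sqrt m$ bad indices. Hence, for every real $y$,

$$\sum_i\|z_i\|^2\le4mr,\qquad\Bigl\|\sum_{i:\,\tau_i>y}z_i\Bigr\|\le2\sqrt r\,(3+r)\sqrt m\le4r^{3/2}\sqrt m.\tag{5}$$

*Step 2 (an upper bound from stability).* Define

$$\Phi=\sum_{p=1}^n\Bigl\|\sum_{i\in N(p)\cap M}z_i\Bigr\|^2=\sum_{i,j\in M}t_{ij}\langle z_i,z_j\rangle,$$

where $t_{ii}=d_i\le n$. By (4) and the signs found in Step 1,

$$\begin{aligned}\Phi&\le n\sum_i\|z_i\|^2+\sum_{i,j}\min(\tau_i,\tau_j)\langle z_i,z_j\rangle\\&=n\sum_i\|z_i\|^2+\int_0^{2n}\Bigl\|\sum_{i:\,\tau_i>y}z_i\Bigr\|^2dy.\end{aligned}$$

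By (5), $\Phi\le36nmr^3$.

*Step 3 (a lower bound from $H$).* Let $\Sigma_+$ and $\Sigma_-$ be the sums of $|\langle z_i,z_j\rangle|$ over ordered pairs of distinct nodes of $M$ that are linked and unlinked, respectively. Almost all indices are good, so

$$\Sigma_++\Sigma_-\ge(\tfrac12-o(1))m^2\sqrt r.$$

Also $0\le\|\sum_iz_i\|^2\le4mr+\Sigma_+-\Sigma_-$. Hence $\Sigma_+\ge m^2\sqrt r/5$ for large $m$. By the Cauchy–Schwarz inequality,

$$\Sigma_+=\sum_{p\in M}\Bigl\langle z_p,\sum_{i\in N(p)\cap M}z_i\Bigr\rangle\le\sqrt{4mr\,\Phi}.$$

So $\Phi\ge m^3/100$. Together with Step 2, this gives (3). ∎

Theorems 1 and 2 answer the question of the introduction.

**Corollary 1.** *Fix $\delta,c$ with $|\delta-c|<\delta^2$. The smallest graph that occurs in no stable network on $n$ nodes has at least $\Omega(\sqrt n)$ and at most $\sqrt n\,e^{O(\sqrt{\log n})}$ nodes.*

## V. The Number of Pairwise Stable Networks

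Theorem 1 leaves only $O(n)$ pairs of nodes free to be prescribed. By applying Propositions 1 and 2 to different graphs, we can make order $n^2$ choices.

**Theorem 3.** *For fixed $\delta,c$ with $|\delta-c|<\delta^2$, we have $S(n)=2^{\Theta(n^2)}$. If also $\delta\ge c$ and $\varepsilon=1-\rho$, then for all $n\geq n_0(\rho)$,*

$$\frac1{600}\,\varepsilon\log_2\frac1\varepsilon\ \le\ \frac{\log_2S(n)}{n^2}\ \le\ 9\,\varepsilon\log_2\frac1\varepsilon.$$

Since $n!=2^{o(n^2)}$, there are also $2^{\Theta(n^2)}$ non-isomorphic stable networks. The proof needs two lemmas.

Consider arrays with $R$ rows, $L$ columns and entries in $\{1,\dots,q\}$, whose rows are divided into $K$ equal blocks. Call an array *balanced* if

1. in each column, each block contains every symbol equally often;
2. any two columns show each ordered pair of symbols in at least $R/(2q^2)$ rows;
3. any two rows agree in some column.

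**Lemma 3.** *Fix $q\geq2$ and $K\geq1$. If $L\to\infty$ and $R=\Theta(L)$ is a multiple of $qK$, then there are $q^{(1-o(1))RL}$ balanced arrays.*

*Proof.* In a uniformly random column, equal symbol counts are the most likely outcome in each block. So property 1 holds for that column with probability at least $(R+1)^{-qK}$. Hence $q^{(1-o(1))RL}$ arrays have property 1. Choose one of these uniformly; its columns are independent.

By Chernoff's bound, and allowing for the conditioning, a given pair of columns and symbols violates property 2 with probability at most $(R+1)^{2qK}e^{-R/(8q^2)}$.

For large $R$, two given rows agree in a given column with probability at least $1/(2q)$. They therefore violate property 3 with probability at most $e^{-L/(2q)}$. A union bound finishes the proof. ∎

**Lemma 4.** *Let $\rho=1-\varepsilon$, with $0\le\varepsilon\le\frac1{80}$. Every stable network that is not complete differs in at most $9\varepsilon n^2$ pairs from a complete bipartite network with at least two nodes on each side.*

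*Proof.* Since $\delta>c$, a node of degree at most 1 gains from any new link. So every unlinked pair can be named $i,j$ in such a way that $d_i\ge2$ and $\tau_i\le t_{ij}\le d_i$. This gives

$$t_{ij}\ge\rho d_i,\qquad\sigma_i\le\varepsilon d_i^2.\tag{6}$$

Let $v$ have minimum degree $d$, let $P=N(v)$, and let $W$ be the complement of $P$. Then $|W|\ge2$. By (6), each node of $W$ misses at most $\varepsilon d$ nodes of $P$. So at most $\varepsilon d|W|$ pairs between $P$ and $W$ are unlinked.

Apply (6) to $v$ and one of its non-neighbours. The resulting node $i\in W$ satisfies $d\ge\rho d_i$, so $d\ge2$ and $d_i\le2d$. Hence $P$ spans at most $\sigma_i+\varepsilon d^2\le5\varepsilon d^2$ links.

More than $d/2$ nodes of $P$ miss at most $2\varepsilon|W|$ nodes of $W$. They cannot form a clique, as they would then span more than $d^2/16\ge5\varepsilon d^2$ links. By (6), one of them lies in at most $\varepsilon n^2$ triangles. Therefore $W$ spans at most $3\varepsilon n^2$ links. Adding the three bounds proves the lemma. ∎

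*Proof of Theorem 3.* In Steps 1 and 2 we turn distinct balanced arrays $(a_{yl})$ into distinct graphs $F$ on a fixed node set. Completing each $F$ to a stable network, while keeping the labels of its nodes, gives distinct networks. Throughout, $L$ is large.

*Step 1 (lower bound for $\rho>\frac14$).* Put

$$\varepsilon=1-\rho,\quad q=\lceil3/\varepsilon\rceil,\quad K=1,\quad L=\lfloor\varepsilon n/60\rfloor,\quad R=q(2L-q+1).$$

The nodes of $F$ are the rows $y$ and the triples $(l,a,\pm)$, where $l$ is a column and $a$ is a symbol. Link $(l,a,+)$ to $(l,a',-)$ whenever $a\ne a'$. Link each row $y$ to both nodes $(l,a_{yl},\pm)$, for every $l$.

This graph is triangle-free and $2L$-regular, and it has at most $4qL$ nodes. Every unlinked pair has a common neighbour:

- The nodes $(l,a,+)$ and $(l,a,-)$ share a row, by property 1.
- Triples with the same column and sign share a triple of the opposite sign, since $q\ge3$.
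- Triples in different columns share a row, by property 2.
- Two rows share a triple, by property 3.
- A row $y$ and a triple $(l,a,\pm)$ with $a\ne a_{yl}$ share $(l,a_{yl},\mp)$.

Proposition 1 applies with $\alpha=0$, because $8qL+28L/\varepsilon\le60L/\varepsilon\le n$. By Lemma 3,

$$\log_2S(n)\ge(1-o(1))\,2qL^2\log_2q\ge(1-o(1))\frac{\varepsilon n^2}{600}\log_2\frac3\varepsilon.$$

*Step 2 (lower bound for $\rho\le\frac14$).* Put $q=\lceil2/\rho\rceil$, $K=4q$ and $R=10Kq^2L$. Let $Y_1,\dots,Y_K$ be the blocks of rows. Let $X$ consist of the pairs $(l,a)$, with the pairs in each column forming a clique. Link each row $y$ to $(l,a_{yl})$ for every $l$.

We check Proposition 2 with

$$f=q-1+R/q,\quad f'=L,\quad\alpha=\lfloor R/(3q^2)\rfloor,\quad\alpha'=0.$$

All triangles lie inside the cliques, so (a) holds. Linked nodes of $X$ have $q-2$ common neighbours, and unlinked ones have at least $R/(2q^2)$. A row and a node of $X$ have none if they are linked and one otherwise. This gives (b).

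A node of $X$ has $q-1+R/(4q^2)\le\alpha$ neighbours in $X\cup Y_k$, which gives (c). Finally, (d) follows from $\alpha+1\le f/q$, $f\ge10KqL$ and $\rho L\geq1$.

The graph has $O(L)$ nodes, so Proposition 2 allows us to take $L=\Theta(n)$. Lemma 3 then gives $\log_2S(n)=\Omega(n^2)$.

*Step 3 (upper bounds).* We always have $\log_2S(n)\le n^2/2$. This completes the first assertion, and it also gives the stated upper bound for $\frac1{80}\le\varepsilon\le\frac12$. For smaller $\varepsilon$, Lemma 4 gives

$$S(n)\le1+2^n\sum_{j\le9\varepsilon n^2}\binom{n^2}{j}\le1+2^n\Bigl(\frac e{9\varepsilon}\Bigr)^{9\varepsilon n^2}.$$

For large $n$ this is at most $(1/\varepsilon)^{9\varepsilon n^2}$. ∎

## VI. The Remaining Parameter Regions

We now turn to $|\delta-c|\ge\delta^2$. Part (a) below is already stated in [1].

**Proposition 3.**

(a) *If $\rho>1$, the complete network is the only stable network.*

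(b) *If $\rho=1$, the stable networks are the complete network and the complete bipartite networks with at least two nodes on each side.*

(c) *If $\rho=0$, a graph occurs in a stable network if and only if it is triangle-free. Moreover, $S(n)=2^{(1/4+o(1))n^2}$.*

(d) *If $\rho<0$, every stable network has maximum degree at most 2.*

*Proof.* The complete network is stable whenever $\delta\ge c$.

(a) Nodes of degree at most 1 gain from every new link. So do all other nodes, since $\tau_i>d_i\geq t_{ij}$.

(b) Necessity is Lemma 4 with $\varepsilon=0$. In the stated bipartite networks, unlinked nodes have $t_{ij}=d_i=\tau_i$, so no addition benefits either end. Every deletion hurts both ends.

(c) In a stable network, nodes of degree at least 3 lie in no triangle, by Lemma 1(iii). A node of degree 2 in a triangle would gain $c-\delta>0$ by deleting a link. So stable networks are triangle-free.

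Conversely, by Lemma 1, every triangle-free network of minimum degree at least 3 is stable. Any triangle-free graph occurs in such a network: attach a new leaf to each node and take the 3-fold blow-up.

Almost all bipartite graphs with a fixed balanced bipartition have minimum degree at least 3, which gives the lower bound on $S(n)$. The upper bound follows from the theorem of Erdős, Kleitman and Rothschild [12] that there are $2^{(1/4+o(1))n^2}$ triangle-free graphs on $n$ labelled nodes.

(d) A node with $d_i\ge3$ would satisfy $\rho d_i\le\tau_i\le2\rho d_i$, which is impossible. ∎

In all four cases, a triangle together with an isolated node occurs in no stable network. Combining this with Theorem 1 gives the following.

**Corollary 2.** *Every finite graph occurs in some pairwise stable network of NFLP if and only if $|\delta-c|<\delta^2$.*

Table I summarizes the results.

| Parameter region | Graphs occurring in stable networks | $S(n)$ |
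|---|---|---|
| $\delta-c>\delta^2$ | Complete graphs | $1$ |
| $\delta-c=\delta^2$ | Complete, empty and complete bipartite graphs | $2^{n-1}-n$ for $n\ge3$ |
| $-\delta^2<\delta-c<\delta^2$ | All graphs | $2^{\Theta(n^2)}$ |
| $\delta-c=-\delta^2$ | Triangle-free graphs | $2^{(1/4+o(1))n^2}$ |
| $\delta-c<-\delta^2$ | Only graphs of maximum degree at most 2 | At most $n^{2n}$ |

**Table I:** Induced subgraphs and number of pairwise stable networks in NFLP

## VII. Conclusions and Future Work

We asked which patterns of links are incompatible with pairwise stability in NFLP. When $|\delta-c|<\delta^2$, no fixed pattern is, and the first restrictions appear at $n^{1/2+o(1)}$ nodes. In this region, the standard topologies form a vanishing fraction of the stable networks. A prediction that bipartite networks will emerge must therefore rest on the formation process or on a stronger equilibrium notion.

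Three questions remain. First, our bounds on the number of nodes needed to contain a given graph differ by a factor $e^{O(\sqrt{\log m})}$, and we do not know whether the truth is $\Theta(m^2)$. Second, we have not shown that $n^{-2}\log_2S(n)$ converges for $0<\rho<1$. Third, our networks are tuned to the value of $\rho$. It would be useful to know which patterns survive if a network must be stable over a fixed interval of parameters, or must be reachable from the null network by myopic moves.
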